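\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of the Real Factorization Criterion for Regular Positive Semidefinite Matrix Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Q(x)$ be a real symmetric $n\times n$ matrix polynomial of degree $2m$ that is positive semidefinite on the real line and whose determinant is not identically zero. By a theorem of Hanselka and Sinn, reproved by Gift and Woerdeman,
$$Q(x)=G(x)^TG(x)$$
for some real $n\times n$ matrix polynomial $G(x)$ of degree $m$ exactly when $\det Q(x)$ is the square of a real polynomial. We prove this by a single induction on the sum of the degrees of the diagonal entries, changing one row and one column at each step. Only basic linear algebra and the fundamental theorem of algebra are needed. Given the roots of the determinant and exact arithmetic, the proof produces $G(x)$ after at most $nm$ such steps.
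\end{abstract}

\begin{keyword}
Positive semidefinite matrix polynomial \sep Matrix factorization \sep Sum of squares
\MSC[2020] 47A68 \sep 15A23 \sep 15A54
\end{keyword}
\end{frontmatter}

\section{Introduction}

The matrix Fej\'er--Riesz theorem goes back to Rosenblatt \cite{Rosenblatt} and Helson \cite{Helson}. On the real line it says that a Hermitian matrix polynomial $Q(x)$ with positive semidefinite values equals $G(x)^*G(x)$ for a square complex matrix polynomial $G(x)$. See \cite{DR} for a survey and \cite{Ephremidze} for an elementary proof. When $Q$ has real coefficients, one may ask for a square real factor,
\begin{equation}\tag{$*$}\label{factor}
Q(x)=G(x)^TG(x).
\end{equation}
This forces $\det Q$ to be the square of a real polynomial. Hanselka and Sinn \cite[Corollary 2.7]{HS} showed that, for positive semidefinite $Q$ with $\det Q\not\equiv0$, there is no other obstruction.

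We know of two earlier proofs. Hanselka and Sinn first solve \eqref{factor} in rational functions by means of Witt's local-global principle for quadratic forms over real function fields. They then remove the poles by proving a matrix version of the Cassels--Pfister theorem. Gift and Woerdeman \cite[Theorem 4.1 and Corollary 4.2]{GW} gave a constructive proof based on a skew-symmetric solution of a Riccati-type equation. It uses a linearization, a controllability argument, the evenness of the partial multiplicities at real eigenvalues, and an invariant neutral subspace obtained from the canonical form of a matrix that is symmetric in an indefinite inner product.

The proof in this paper needs none of these tools, nor the complex Fej\'er--Riesz theorem. We show that if $Q$ satisfies the hypotheses and is not constant, then a congruence that changes a single row and column lowers the degree of a diagonal entry and preserves the hypotheses. The congruence matrix has a polynomial inverse, so induction finishes the proof.

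The ingredients have a history. Dividing out the zeros of the determinant by congruences, and lowering diagonal degrees with the matrix of highest coefficients, are the steps of spectral factorization by symmetric extraction; see Davis \cite{Davis} and Callier \cite{Callier}. Our case of constant determinant is this classical degree reduction, which is also familiar from Harder's theorem on unimodular forms over polynomial rings (compare \cite{Djokovic}). The use of an isotropic null vector to remove a square factor from the determinant is the polynomial analog of the minimization of integral quadratic forms, as in Simon \cite{Simon}. Our contribution is to observe that these steps suffice for \eqref{factor}, and that with a suitable pivot they all decrease the same integer.

Section \ref{poly} contains the notation and the one lemma that we need. The theorem is proved in Section \ref{main}, and Section \ref{alg} restates the proof as an algorithm and works through two examples.

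\section{Matrix Polynomials}\label{poly}

\begin{defn}
Let $Q=[q_{ij}]$ be an $n\times n$ matrix with entries in $\RR[x]$. We call $Q$ \textit{regular} if $\det Q\not\equiv0$, and \textit{positive semidefinite} if $Q(x)$ is symmetric and positive semidefinite for every $x\in\RR$. The \textit{degree} of a matrix or vector of polynomials is the largest degree of an entry, with $\deg0=-\infty$.
\end{defn}

Let $Q$ be regular and positive semidefinite. On the real line we have $q_{jj}\ge0$ and $q_{ij}^2\le q_{ii}q_{jj}$. No $q_{jj}$ is the zero polynomial, since its whole row would then vanish. Hence there are integers $d_1,\dots,d_n\ge0$ with
\begin{equation}\label{degrees}
\deg q_{jj}=2d_j,\qquad \deg q_{ij}\le d_i+d_j.
\end{equation}
Our induction will be on
$$d(Q):=d_1+\cdots+d_n.$$

The next lemma supplies the null vector for the induction step. A prime denotes the derivative in $x$, and transposes are taken without complex conjugation.

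\begin{lem}\label{null}
Let $Q$ be a real $n\times n$ regular positive semidefinite matrix polynomial, and let $z\in\CC$ be a multiple root of $\det Q$. Then there is a nonzero $v\in\CC^n$, real if $z$ is real, such that
$$Q(z)v=0\qquad\text{and}\qquad v^TQ'(z)v=0.$$
\end{lem}

\begin{proof}
If $z$ is real, take any nonzero real $v\in\ker Q(z)$. The nonnegative polynomial $v^TQ(x)v$ vanishes at $z$, and hence so does its derivative.

Now let $z$ be non-real. If $\dim\ker Q(z)\ge2$, then $v^TQ'(z)v=0$ for some nonzero $v\in\ker Q(z)$, because every quadratic form in two complex variables has a nontrivial zero. Otherwise $\ker Q(z)$ is spanned by one vector $v$. The adjugate of $Q(z)$ is then nonzero and symmetric, with columns in $\ker Q(z)$, so it equals $cvv^T$ with $c\ne0$. Jacobi's formula for the derivative of a determinant gives
\[
0=(\det Q)'(z)=\tr\bigl(\adj(Q(z))\,Q'(z)\bigr)=c\,v^TQ'(z)v.\qedhere
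\]
\end{proof}

\section{Real Factorization}\label{main}

The following statement contains both Theorem 4.1 and Corollary 4.2 of \cite{GW}.

\begin{thm}\label{thm}
Let $Q$ be a real $n\times n$ regular positive semidefinite matrix polynomial of degree $2m$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $Q=G^TG$ for a real $n\times n$ matrix polynomial $G$ of degree $m$.
\item $\det Q$ is the square of a nonzero real polynomial.
\item Every root of $\det Q$ in $\CC$ has even multiplicity.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (i) implies (ii) and (ii) implies (iii). The degree in (i) is automatic. Indeed, if $Q=G^TG$ with $G=[g_{ij}]$ real, then the leading terms in $q_{jj}=\sum_ig_{ij}^2$ cannot cancel, so $\deg G=\max_jd_j=m$ by \eqref{degrees}. We therefore assume (iii) and construct a real $n\times n$ polynomial factor by induction on $d(Q)$.

If $d(Q)=0$, then $Q$ is constant by \eqref{degrees}, and we take $G=Q^{1/2}$. Let $d(Q)>0$. It suffices to find an index $k$, a nonzero $p\in\RR[x]$ and a vector $w\in\RR[x]^n$ such that
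\begin{equation}\label{goal}
w_k=1,\qquad p\mid Qw,\qquad p^2\mid w^TQw,\qquad \deg(w^TQw)<2d_k+2\deg p.
\end{equation}
To see this, let $T$ be the identity matrix with its $k$th column replaced by $w/p$, and put $\tilde Q=T^TQT$. This matrix differs from $Q$ only in row and column $k$, where
$$\tilde q_{jk}=\tilde q_{kj}=\frac{(Qw)_j}{p}\quad(j\ne k),\qquad \tilde q_{kk}=\frac{w^TQw}{p^2}.$$
By \eqref{goal}, $\tilde Q$ is a real matrix polynomial. It is positive semidefinite at the real points where $p\neq0$, and so on all of $\RR$ by continuity. Its determinant $(\det Q)/p^2$ is nonzero and satisfies (iii). Finally, $\deg\tilde q_{kk}<2d_k$, so $d(\tilde Q)<d(Q)$. By induction $\tilde Q=H^TH$ for a real $n\times n$ matrix polynomial $H$. Now $T^{-1}$ is polynomial: it is the identity matrix with its $k$th column replaced by $pe_k-\sum_{j\ne k}w_je_j$, where $e_1,\dots,e_n$ is the standard basis. Thus $G=HT^{-1}$ is the desired factor.

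In each of the two cases below, $w$ is built from a nonzero constant vector $v$. To \textit{normalize} $v$ means to choose, among the indices with $v_k\ne0$, one for which $d_k$ is largest, and to divide $v$ by $v_k$. After this,
\begin{equation}\label{pivot}
v_k=1,\qquad\text{and}\qquad d_j\le d_k\ \text{ whenever }v_j\ne0.
\end{equation}

\medskip\noindent
\textit{Case 1: $\det Q$ has a root $z\in\CC$.} By (iii) the root is multiple. Take $v$ from Lemma \ref{null} and normalize it. If $z$ is real, put $p=x-z$ and $w=v$. Otherwise write $v=a+zb$ with $a,b\in\RR^n$, and put $p=(x-z)(x-\bar z)$ and $w=a+xb$. Either way $w(z)=v$, $w_k=1$, $\deg w<\deg p$, and $w_j=0$ whenever $v_j=0$. So \eqref{degrees} and \eqref{pivot} give the degree bound in \eqref{goal}. Both $Qw$ and $w^TQw$ vanish at $z$, and
$$(w^TQw)'(z)=v^TQ'(z)v+2w'(z)^TQ(z)v=0.$$
Since $Qw$ and $w^TQw$ have real coefficients, it follows that $p\mid Qw$ and $p^2\mid w^TQw$.

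\medskip\noindent
\textit{Case 2: $\det Q$ is constant.} Let $L$ be the real matrix whose $(i,j)$ entry is the coefficient of $x^{d_i+d_j}$ in $q_{ij}$. By \eqref{degrees}, $\det L$ is the coefficient of $x^{2d(Q)}$ in $\det Q$, which is zero as $d(Q)>0$. Take a nonzero real $v\in\ker L$, normalize it, and put $p=1$ and $w_j=v_jx^{d_k-d_j}$. By \eqref{pivot}, $w$ is a polynomial vector with $w_k=1$. By \eqref{degrees}, $w^TQw$ has degree at most $2d_k$, and its coefficient of $x^{2d_k}$ is $v^TLv=0$. Hence \eqref{goal} holds.
\end{proof}

\section{Algorithm}\label{alg}

Unwinding the induction gives the procedure below. The identity $Q=F^TRF$ holds after every pass through step 2.

\medskip
\hrule height 1pt
\vspace{3pt}
\noindent\textbf{Algorithm 1} Real Factorization by Lowering Diagonal Degrees
\vspace{3pt}
\hrule
\vspace{3pt}
\noindent\textbf{Input:} A real $n\times n$ regular positive semidefinite $Q$ of degree $2m$ whose determinant is a square in $\RR[x]$.
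\begin{enumerate}[label=\arabic*.]
\item Start with $R=Q$ and $F=I_n$.
\item While $R$ is not constant:
\begin{enumerate}
\item Find $k$, $p$ and $w$ for $R$, by Case 1 if $\det R$ has a root and by Case 2 otherwise.
\item Form $T$ from $I_n$ by putting $w/p$ in column $k$. Replace $R$ by $T^TRT$ and $F$ by $T^{-1}F$.
\end{enumerate}
\item Compute a Cholesky factorization $R=C^TC$.
\end{enumerate}
\textbf{Output:} $G=CF$, which is real, has size $n\times n$ and degree $m$, and satisfies $Q=G^TG$.
\vspace{3pt}
\hrule height 1pt
\medskip

Each pass lowers $d(R)$, so there are at most $d(Q)\le nm$ passes. No diagonal degree ever increases, so $\deg R\le2m$ throughout.

\subsection{Examples}

We write $T_i$ and $R_i$ for the matrices produced by the $i$th pass. The first example is taken from \cite{GW}. The second has a two-dimensional kernel, where the choice of $v$ in Lemma \ref{null} matters.

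\begin{example}
Let
$$Q=\begin{bmatrix}2x^2+2x+1&x^2+2x\\x^2+2x&13x^2+4x+1\end{bmatrix},\qquad \det Q=(5x^2+3x+1)^2.$$
Scaling $p$ does not affect \eqref{goal}, so we take $p=5x^2+3x+1$. At a root $z$ of $p$, the kernel of $Q(z)$ is spanned by $(-5z-1,\,1)^T$. Case 1 with $k=2$ and $w=(-5x-1,\,1)^T$ gives
$$T_1^{-1}=\begin{bmatrix}1&5x+1\\0&5x^2+3x+1\end{bmatrix},\qquad
R_1=\begin{bmatrix}2x^2+2x+1&-2x-1\\-2x-1&2\end{bmatrix}.$$
Now $\det R_1=1$, and $\ker L$ is spanned by $(1,1)^T$. Case 2 with $k=1$ and $w=(1,x)^T$ gives
$$T_2^{-1}=\begin{bmatrix}1&0\\-x&1\end{bmatrix},\qquad
R_2=\begin{bmatrix}1&-1\\-1&2\end{bmatrix},\qquad
C=\begin{bmatrix}1&-1\\0&1\end{bmatrix}.$$
The output is the factor found in \cite{GW},
$$G=CT_2^{-1}T_1^{-1}=\begin{bmatrix}x+1&3x\\-x&2x+1\end{bmatrix}.$$
\end{example}

\begin{example}
Let $Q=(x^2+1)I_2$ and $z=i$. Every vector lies in $\ker Q(i)$, but $v^TQ'(i)v=0$ requires $v_1^2+v_2^2=0$. We take $v=(i,1)^T$ and $k=2$, so that $p=x^2+1$ and $w=(x,1)^T$. Then
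$$T_1^{-1}=\begin{bmatrix}1&-x\\0&x^2+1\end{bmatrix},\qquad
R_1=\begin{bmatrix}x^2+1&x\\x&1\end{bmatrix}.$$
Case 2 with $k=1$ and $w=(1,-x)^T$ leads to $R_2=I_2$, and
$$G=\begin{bmatrix}1&0\\x&1\end{bmatrix}\begin{bmatrix}1&-x\\0&x^2+1\end{bmatrix}=\begin{bmatrix}1&-x\\x&1\end{bmatrix}.$$
\end{example}

\subsection{Numerical Considerations}

The roots of $\det Q$ have to be found only once, since each pass divides the determinant by $p^2$. A root of high multiplicity is simply used several times, and no Jordan form is computed. The algorithm does assume exact roots, kernels and polynomial divisions, and we make no claim about its stability in floating point arithmetic.

\end{document}
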